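# The Exact Trade-off between Output and Running-Time Moments in Unbiased Optimal Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unbiased estimator of an optimal stopping value returns a random output $Y$ after a random number $C$ of simulator calls. We determine how many moments the two can have together. Suppose the rewards have $\kappa>2$ moments and satisfy the margin condition used for the Multilevel Unbiased Stopping Estimator (MUSE). For every horizon $T\ge2$ and $1<p<\kappa$, some unbiased estimator has $\mathbb E|Y|^p<\infty$ and $\mathbb EC^q<\infty$ on all such problems if and only if $q(1-1/p)<\kappa/(\kappa+1)$. In particular, no unbiased estimator guarantees finite variance for both its output and its cost, even for bounded rewards. The boundary does not depend on the horizon, whereas the moments of the MUSE provably deteriorate with it.

## 1. Introduction

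This paper asks whether unbiased estimators for optimal stopping must have heavy-tailed running times. The main attraction of such estimators is that independent copies can be run on separate processors and averaged. A parallel job ends when its slowest copy does, so the tail of the cost matters as well as its mean.

A two-stage example shows what to expect. Let
$$U=\mathbb E\big[\max\{f(X_1),\mathbb E[f(X_2)\mid X_1]\}\big].$$
The states at which the two arguments differ by about $h$ typically have probability of order $h$. Deciding correctly there is worth about $h^2$. If the rewards have $\kappa$ moments, their standard deviation on these states can be as large as $h^{-1/\kappa}$, and a decision then takes $n=h^{-2-2/\kappa}$ samples. This suggests that runs longer than $n$ must contribute about $n^{-\kappa/(\kappa+1)}$ to the mean. Long runs can then be made rare only by giving them large outputs. We prove that this constraint binds every unbiased estimator, and that longer horizons do not change the exponent.

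We study the value
$$U_T=\sup_{\tau}\mathbb E[f(X_\tau)],$$
where $\tau$ ranges over stopping times in $\{1,\dots,T\}$. Zhou, Wang, Blanchet and Glynn [1] constructed the MUSE, an unbiased estimator of $U_T$ with finite variance and finite expected cost. It applies randomized multilevel Monte Carlo [2, 3, 4] at every stage. With $\kappa=2+\delta$, their proof gives $2+\delta\,10^{1-T}$ moments for the output. They also observe that a few of their processors run far longer than the rest.

Under their assumptions, we find the exact region of attainable output moments $p<\kappa$ and cost moments $q$ (Theorem 1). For a finite-variance estimator it is $q<2\kappa/(\kappa+1)$. At one corner of the region, a single estimator keeps every moment below $\kappa$ and has finite expected cost, whatever the horizon. The MUSE is far from this boundary. Even for Gaussian rewards, finite variance leaves its cost only $1+O(1/T)$ moments (Theorem 5).

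Earlier work controls the variance and the *mean* cost of particular estimators. Syed and Wang [5] extend the MUSE to repeatedly nested expectations, and Sun, Wang and Blanchet [6] give biased versions with deterministic schedules. Wang, Blanchet and Glynn [7] analyze the parallel completion time of given unbiased schemes and their truncations. The exponent $\kappa/(\kappa+1)$ is known from upper bounds on the bias of two-stage nested Monte Carlo; see Haji-Ali and Spence [8, Section 2].

The closest necessary conditions concern functions of a single coin. Nacu and Peres [9] show that running-time moments of a Bernoulli factory force smoothness of the simulated function. Nguyen [10] characterizes, for two families of convex functions, when bounded second moment and bounded expected cost are possible. We know of no earlier determination of the joint moments for optimal stopping.

Our construction borrows several devices:

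- extra sampling near a decision boundary [11, 12, 10];
- multilevel comparison of stopping rules, and resampling where two rules disagree [13, 14];
- the performance difference identity [15];
- Midzuno's size-biased sampling scheme [16], combined with a second sampling method through the balance heuristic [17].

Section 1.1 fixes the model. Section 2 gives the lower bounds, the estimator and two applications. Section 3 analyzes the MUSE on a Gaussian example, and Section 4 lists what remains open. The longer proofs are in the Appendix.

### 1.1 Notations and assumptions

Let $X_{1:k}=(X_1,\dots,X_k)$ and $\mathcal F_k=\sigma(X_{1:k})$. The process need not be Markov. Let $U_{T-k}(X_{1:k})$ be the optimal conditional reward from stopping after time $k$. Put
$$G_k=U_{T-k}(X_{1:k})-f(X_k),\qquad R=1\vee\max_{k\le T}|f(X_k)|.$$
We call $G_k$ the *gap*. It is optimal to continue when $G_k>0$ and to stop otherwise. For another reward function $g$ we write $U^g$, $G^g_k$ and $R^g=\max_k|g(X_k)|$. We also write $\|Z\|_{r,k}=\mathbb E[|Z|^r\mid\mathcal F_k]^{1/r}$.

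**Assumption 1 (Simulation).** Given a history of length $0\le k<T$, one simulator call returns a fresh sample from the conditional law of $X_{k+1}$.

**Assumption 2 (Moments).** $\mathbb ER^\kappa<\infty$ for a given $\kappa>2$. For $\kappa=\infty$ this means $|f(X_k)|\le1$ for all $k$.

**Assumption 3 (Margin).** There is $c_0$ such that $\mathbb P(|G_k|\le\varepsilon)\le c_0\varepsilon$ for all $\varepsilon>0$ and $1\le k<T$.

The assumptions of [1] imply these with $\kappa=2+\delta$, and our counterexamples satisfy the assumptions of [1] as well. Let $\mathcal P_\kappa$ be the class of horizon-$T$ problems satisfying Assumptions 1–3, and set
$$\beta=\frac{\kappa}{\kappa+1}\qquad(\beta=1\text{ if }\kappa=\infty).$$

An *estimator* is a randomized procedure that calls the simulator adaptively, halts almost surely, and returns a real number $Y$. Its *cost* $C$ is the number of calls. It is *unbiased* if $\mathbb E|Y|<\infty$ and $\mathbb EY=U_T$. A pair $(p,q)$ is *attainable* if one estimator is unbiased and satisfies $\mathbb E|Y|^p<\infty$ and $\mathbb EC^q<\infty$ on every problem in $\mathcal P_\kappa$. The moments need not be bounded uniformly over the class.

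The letters $K$ and $c$ denote positive constants that may change from line to line.

## 2. Moments of the Output and of the Cost

**Theorem 1.** *Let $T\ge2$, $2<\kappa\le\infty$, $1<p<\kappa$ and $q>0$. Then $(p,q)$ is attainable if and only if*
$$q\Big(1-\frac1p\Big)<\beta .$$

For bounded rewards the condition reads $1/p+1/q>1$. We treat necessity in Section 2.1 and sufficiency in Section 2.2.

### 2.1 Lower bounds from two-stage problems

**Theorem 2.** *Let $T\ge2$ and $2<\kappa\le\infty$. There is a family of problems in $\mathcal P_\kappa$, indexed by a compact metric space $\Theta$, with a common moment bound and a common margin constant, which has the following property. Every estimator that is unbiased on the family satisfies*
$$\mathbb E_\theta\big[|Y|\,C^{\beta}\big]=\infty$$
*for a dense $G_\delta$ set of $\theta\in\Theta$.*

The estimator may know the family, inspect states and submit histories of its own choosing. Only the last two stages of these problems are random.

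The gap in this family is discrete, and one might hope that a smooth gap density would allow lighter tails. For general-purpose methods it does not. Call an estimator *blind* if it submits only histories that the simulator has produced, and sees only their rewards. The MUSE and the estimator of Section 2.2 are blind.

**Theorem 3.** *Consider two-stage problems with $f(X_1)=0$ in which, given $X_1$, the reward $f(X_2)$ is $\mathcal N(G_1,1)$. Let $G_1$ have a real-analytic density between $\frac12\varphi$ and $\frac32\varphi$, where $\varphi$ is the standard normal density. Every blind estimator that is unbiased on all these problems has $\mathbb E[|Y|\,C]=\infty$ on one of them.*

Both proofs are in the Appendix.

### 2.2 An estimator for general optimal stopping problems

The MUSE draws a random level at every stage, so each stage amplifies the tails of the one below it. We use fixed sample sizes inside the recursion and randomize only along one outer path.

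Algorithm 1 defines a sequence of randomized stopping rules for a bounded reward $g$. The value $1$ means "continue". Put $m_j=2j^2+1$. All runs use fresh randomness.

---

**Algorithm 1: Rules and gap estimates.**
*Input:* a reward $g$, a level $j\ge0$, and a history $x$ of length $1\le k<T$.

- $\mathrm{Dec}^g_j(x)$. If $j=0$, return $1$. Otherwise return the indicator that the median of $m_j$ runs of $\mathrm{Gap}^g_j(x)$ is positive.
- $\mathrm{Gap}^g_j(x)$. Return $-g(x_k)+\sum_{i=0}^j\big(\text{average of }4^{j-i}\text{ runs of }\mathrm{Inc}^g_i(x)\big)$.
- $\mathrm{Inc}^g_j(x)$. Extend $x$ to a full path. If $j=0$, return $g(X_T)$. Otherwise, for $k<t<T$, compute
$$D_t=\mathrm{Dec}^g_j(X_{1:t}),\quad D'_t=\mathrm{Dec}^g_{j-1}(X_{1:t}),\quad \hat G_t=\mathrm{Gap}^g_{j-1}(X_{1:t}),$$
and return $\sum_{t=k+1}^{T-1}D_{k+1}\cdots D_{t-1}(D_t-D'_t)\hat G_t$.

---

The recursion ends because $\mathrm{Inc}$ calls the other routines only on longer histories.

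Now fix a finite $\kappa$ and let $q_0=\kappa^2/(\kappa^2-1)$. At level $\ell$ put
$$\sigma=2^{\ell/(\kappa+1)},\qquad h=\sigma2^{-\ell},\qquad z=z_\ell=h^{-2/(\kappa-1)},\qquad \lambda=2^{\sqrt\ell}.$$
Let $f_\ell$ be $f$ clipped to $[-z_\ell,z_\ell]$. Here $h$ and $\sigma$ are the gap and the standard deviation from the introductory example, and $\lambda$ absorbs powers of $\ell$.

Comparing the rules at levels $\ell$ and $\ell-1$ costs about $4^\ell$. We want to pay this mainly at histories where they may disagree. Some of these histories are near ties, which a sequential screen can find. At others the disagreement comes from rare large rewards, which a short screen misses. For those, one large simulated reward serves as the trigger. Algorithm 2 combines the two mechanisms in a weight with mean one.

---

**Algorithm 2: The weight $W_\ell(x)$.**

1. For $i=0,\dots,\ell$, take the median of $m_\ell$ runs of $\mathrm{Gap}^{f_\ell}_i(x)$. Stop with $S=0$ as soon as its absolute value exceeds $\lambda\sigma2^{-i}$. If this never happens, set $S=1$.
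2. Extend $x$ to $J=m_\ell4^\ell$ independent pilot paths. Let $R^{(i)}$ be the value of $R$ on the $i$th. Put $a_i=\min(1,R^{(i)}/z)^\kappa$ and $\bar a=J^{-1}\sum_i a_i$.
3. Draw $B\sim\mathrm{Bern}(h/z)$ and $B'\sim\mathrm{Bern}(a_1)$.
4. Return $W=(BS+B')/\omega$, where $\omega=Sh/z+\bar a$.

*Order of evaluation.* Begin with the first pilot and Step 3. Run Step 1 only if $B+B'>0$. Draw the other pilots only if $BS+B'>0$.

---

**Algorithm 3: The estimator.**

1. Draw $\ell\ge0$ with probability $1/((\ell+1)(\ell+2))$, and simulate one path $X_{1:T}$.
2. If $\ell=0$, put $Y_0=f_0(X_T)$.
3. If $\ell\ge1$, define for $1\le k<T$
$$D_k=\mathrm{Dec}^{f_\ell}_\ell(X_{1:k}),\quad D'_k=\mathrm{Dec}^{f_{\ell-1}}_{\ell-1}(X_{1:k}),\quad \hat G_k=\mathrm{Gap}^{f_{\ell-1}}_{\ell-1}(X_{1:k}).$$
Let $\tau$ be the first $k$ with $D_k=0$, or $T$ if there is none. Put
$$Y_\ell=(f_\ell-f_{\ell-1})(X_\tau)+\sum_{k=1}^{T-1}W_\ell(X_{1:k})\,D_1\cdots D_{k-1}(D_k-D'_k)\hat G_k. \tag{1}$$
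4. Return $Y=(\ell+1)(\ell+2)Y_\ell$.

*Order of evaluation.* In Step 3, compute the weights first. If they all vanish and $R\le z_{\ell-1}$, then $Y_\ell=0$ and nothing else is computed.

---

The algorithm uses only $T$ and $\kappa$. Its arithmetic work is proportional to its number of simulator calls, up to a factor depending on $T$.

**Theorem 4.** *Under Assumptions 1–3 with $2<\kappa<\infty$, Algorithm 3 satisfies:*

1. *$\mathbb EY=U_T$;*
2. *$\mathbb E|Y|^p<\infty$ for every $0<p<\kappa$;*
3. *$\mathbb EC^q<\infty$ for every $0<q<\kappa^2/(\kappa^2-1)$.*

*If $|f|\le1$ and $\kappa\ge4$, then even without Assumption 3, $Y$ is unbiased and $\|Y\|_{\kappa/2}$ is bounded by a constant depending only on $T$ and $\kappa$.*

The proof is in the Appendix. The rest of the region is reached by aborting this estimator at an independent random time, the classical Russian roulette.

*Proof of Theorem 1.* If $(p,q)$ is attainable and $q(1-1/p)\ge\beta$, Hölder's inequality gives $\mathbb E[|Y|C^\beta]<\infty$ on every problem. This contradicts Theorem 2.

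Conversely, let $q(1-1/p)<\beta$. If $\kappa=\infty$, replace it by a large finite value. Since $q_0(1-1/\kappa)=\beta$, we can choose $p_1\in(p,\kappa)$ and $q_1<q_0$ with $q(1-1/p)<q_1(1-1/p_1)$. Put $\nu=q_1(1-p/p_1)/(p-1)$, so that $q_1+\nu>q$.

Draw an independent budget $\Lambda$ with $\mathbb P(\Lambda\ge n)=n^{-\nu}$ for $n=1,2,\dots$. Run Algorithm 3 within this budget and return $\tilde Y=C^\nu Y\mathbf 1\{C\le\Lambda\}$. Then $\mathbb E\tilde Y=U_T$, and
$$\mathbb E|\tilde Y|^p=\mathbb E\big[|Y|^pC^{\nu(p-1)}\big]\le(\mathbb E|Y|^{p_1})^{p/p_1}(\mathbb EC^{q_1})^{1-p/p_1}<\infty.$$
The new cost satisfies $\mathbb P(C\wedge\Lambda\ge n)\le Kn^{-q_1-\nu}$, so its $q$th moment is finite. ∎

### 2.3 Parallel completion time and exact coins

**Corollary 1.** *Run independent copies of an estimator, one per processor.*

1. *For each $\eta>0$ there is an estimator, unbiased on $\mathcal P_\kappa$, whose average reaches mean squared error $\varepsilon^2$ with expected total cost $O(\varepsilon^{-2})$ and expected completion time $O(\varepsilon^{-1-1/\kappa-\eta})$.*
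2. *For any unbiased finite-variance estimator on $\mathcal P_\kappa$, there is a problem on which the costs of the copies satisfy $\limsup_n n^{-(1+1/\kappa)/2}\max_{i\le n}C_i=\infty$ almost surely.*

*Proof.* Take $p=2$ and $q>1$ close to $2\beta$. Then $n=O(\varepsilon^{-2})$ copies suffice, and $\mathbb E\max_{i\le n}C_i\le(n\mathbb EC^q)^{1/q}$. For the second claim, Theorem 1 gives a problem with $\mathbb EC^{2\beta}=\infty$, and the second Borel–Cantelli lemma applies. ∎

At the endpoint $p=\infty$, one can ask for a coin that lands heads with probability exactly $U_T$. Such coins exist by composing the factories of Keane and O'Brien [18]. The next result identifies their best possible cost moments.

**Corollary 2.** *Let $0\le f\le1$ and $0<q<1$. There is a bounded unbiased estimator that has $\mathbb EC^q<\infty$ whenever Assumption 3 holds. If $\eta\le U_T\le1-\eta$ for a known $\eta>0$, it can be chosen with values in $\{0,1\}$. No bounded unbiased estimator has finite expected cost on all problems satisfying Assumption 3.*

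*Proof.* The last claim is Theorem 2 with $\kappa=\infty$, after an affine change of rewards.

For the first, choose $p\ge2$ with $q<1-1/p$, and run Algorithm 3 with $\kappa=2p$. Let $M$ be the bound on $\|Y\|_p$ from Theorem 4, and put $Z=Y/(8M)$. Let $E_0=\{|Z|\le1\}$ and $E_j=\{2^{j-1}<|Z|\le2^j\}$ for $j\ge1$.

One run yields a coin of bias $\rho_{j,\pm}=2^{-j}\mathbb E[Z_\pm;E_j]$. With $A_j=2^{jp+1}$, Markov's inequality gives $A_j\rho_{j,\pm}\le1/2$. Choose $(j,\pm)$ with probability $2^j/(A_j\Sigma)$, where $\Sigma=2\sum_j2^j/A_j$. Toss a coin of bias $A_j\rho_{j,\pm}$ by Lemma 1(d), and return $\pm8M\Sigma$ times the outcome.

This output is bounded and has mean $U_T$. By Wald's identity and Jensen's inequality, the $q$th moment of its cost is at most
$$K\sum_j 2^jA_j^{-1}(19A_j\,\mathbb EC)^q<\infty.$$

Rescale the output to $[0,1]$ and use it as the bias of a coin. Lemma 1(e) undoes the affine rescaling with a finite expected number of such coins. The $q$th moment of the cost stays finite by Wald's identity and $(\sum C_i)^q\le\sum C_i^q$. ∎

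## 3. The MUSE on Independent Gaussian Variables

We now analyze the first numerical example of [1], in which the $X_k$ are independent $\mathcal N(0,1)$ variables and $f(x)=x$.

Here the MUSE is $M_1$, where $M_T=X_T$ and $M_k$ is defined recursively as follows. Draw $X_k$, and draw a level $n\ge0$ with probability $r_k(1-r_k)^n$, where $r_k\in(1/2,1)$. For $n=0$ put $\Delta_0=\max\{X_k,M_{k+1}\}$. For $n\ge1$, let $A$ and $B$ be independent averages of $2^{n-1}$ copies of $M_{k+1}$, and put
$$\Delta_n=\max\Big\{X_k,\frac{A+B}2\Big\}-\frac{\max\{X_k,A\}+\max\{X_k,B\}}2 .$$
Then $M_k=\Delta_n/(r_k(1-r_k)^n)$.

**Theorem 5.** *Write $1-r_k=2^{-\alpha_k}$. If $\mathbb E|M_1|^p<\infty$ for some $p>1$, then*
$$(p-1)\,\alpha_1\cdots\alpha_{T-2}\,(\alpha_{T-1}-\tfrac12)<1.$$
*If $\mathbb EC^q<\infty$, then $q<\min_k\alpha_k$.*

Finite variance together with $q\ge1$ cost moments therefore requires $q^{T-2}(q-\frac12)<1$. This means $q<1.5$ for $T=2$, $q<1.29$ for $T=3$, and $q<1.11$ for $T=7$. Theorem 1 gives every $q<2$ on the same example at every horizon.

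The experiments in [1] use $r_k=0.6$, a choice that its authors note lies outside their theorem. Then $\alpha_k=\log_2 2.5$ and $\alpha_k(\alpha_k-\frac12)>1.08$. With this choice the MUSE has infinite variance in the Gaussian example for every $T\ge3$, so the usual justification of its normal confidence intervals fails.

## 4. Conclusion and Future Work

Heavy running-time tails are unavoidable in unbiased optimal stopping. Below the moment order of the rewards, they trade against the tails of the output according to the single inequality $q(1-1/p)<\kappa/(\kappa+1)$.

Our results concern exponents. The constants in Theorem 4 grow with $T$, and we make no claim that Algorithm 3 is faster than the MUSE at practical accuracies. We have not treated $p\ge\kappa$ for finite $\kappa$, nor the slowly varying corrections on the boundary. Corollary 1 keeps each copy on one processor and does not limit schemes that split a copy among communicating processors.

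## Appendix A. Auxiliary Results

**Lemma 1 (Known tools).** *Let $\xi_1,\dots,\xi_m$ be i.i.d. with average $\bar\xi$.*

- *(a) (Marcinkiewicz–Zygmund.) For $r\ge2$, $\|\bar\xi-\mathbb E\xi_1\|_r\le K_r m^{-1/2}\|\xi_1\|_r$.*
- *(b) (Chebyshev and Hoeffding.) If $m$ is odd and $\|\xi_1-u\|_2\le\varepsilon$, the median is within $2\varepsilon$ of $u$ with probability at least $1-e^{-m/8}$.*
- *(c) (Chernoff.) If $\xi_1\in[0,1]$ has mean $u$, then $\mathbb P(\bar\xi\le u/2)\le e^{-mu/8}$.*
- *(d) (Huber [19, Theorem 1].) If $A>1$ is known and $A\rho\le1/2$, a coin of bias $A\rho$ can be simulated with at most $19A$ expected tosses of a coin of unknown bias $\rho$.*
- *(e) (Nacu and Peres [9, Theorem 2].) Let $I\subset(0,1)$ be a closed interval and $F:I\to(0,1)$ be real analytic. For unknown $\rho\in I$, a coin of bias $F(\rho)$ can be simulated with a number of $\rho$-tosses that has exponential tails.*

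The next lemma is the performance difference identity [15] for stopping rules.

**Lemma 2.** *Fix a bounded reward $g$ and two randomized rules with adapted continuation probabilities $d_t$ and $d'_t$. Let $v_k$ and $v'_k$ be the conditional expected rewards from continuing at time $k$ and then following the respective rule. For $0\le k<T$,*
$$v_k-v'_k=\mathbb E\Big[\sum_{t=k+1}^{T-1}d_{k+1}\cdots d_{t-1}(d_t-d'_t)\big(v'_t-g(X_t)\big)\,\Big|\,\mathcal F_k\Big].$$

*Proof.* For $t<T$ we have $v_{t-1}=\mathbb E[g(X_t)+d_t(v_t-g(X_t))\mid\mathcal F_{t-1}]$, and likewise for $v'$. Hence
$$v_{t-1}-v'_{t-1}=\mathbb E\big[(d_t-d'_t)(v'_t-g(X_t))+d_t(v_t-v'_t)\mid\mathcal F_{t-1}\big].$$
Iterate, and use $v_{T-1}=v'_{T-1}$. ∎

Let $v^{g,j}_k$ denote $v_k$ for the reward $g$ and the rule $\mathrm{Dec}^g_j$.

**Lemma 3.** *Let $r\ge2$ and $1\le k<T$. With $K$ depending only on $T$ and $r$:*

- *(a) $\mathbb E[\mathrm{Gap}^g_j(X_{1:k})\mid\mathcal F_k]=v^{g,j}_k-g(X_k)$.*
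- *(b) Each routine of Algorithm 1 costs at most $K(j+1)^K4^j$ at level $j$.*
- *(c) $\|\mathrm{Gap}^g_j(X_{1:k})-G^g_k\|_{r,k}\le K(j+1)^K2^{-j}\|R^g\|_{r,k}$.*
- *(d) $|v^{g,j}_0-U^g_T|\le K(j+1)^K2^{-j}\|R^g\|_r$.*

*Proof.* We use backward induction on $k$. Assume (a)–(c) at all times $t$ with $k<t<T$. This is vacuous for $k=T-1$.

Given the path, the runs inside $\mathrm{Inc}^g_j$ are independent. By Lemma 2, its conditional mean is $v^{g,j}_k-v^{g,j-1}_k$ for $j\ge1$. For $j=0$ it is $v_k^{g,0}$. Summing gives (a).

By induction $\mathrm{Inc}^g_i$ costs at most $K(i+1)^K4^i$. Multiplying by $4^{j-i}$, summing over $i\le j$, and allowing a factor $m_j$ gives (b).

For (c), write $e_j$ for any bound of the form $K(j+1)^K2^{-j}\|R^g\|_{r,k}$. By the tower property, $\|\mathrm{Gap}^g_j(X_{1:t})-G^g_t\|_{r,k}\le e_j$ for $t>k$.

Let $D^*_t=\mathbf 1\{G^g_t>0\}$. If $j\ge1$ and $D_t\ne D^*_t$, then $|G^g_t|$ is at most the error of the median. That error is at most the sum of the $m_j$ individual errors. Thus
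$$\|G^g_t(D_t-D^*_t)\|_{r,k}\le e_j. \tag{2}$$
This also holds for $j=0$, because $|G^g_t|\le2\mathbb E[R^g\mid\mathcal F_t]$. Next,
$$|(D_t-D'_t)\hat G_t|\le|\hat G_t-G^g_t|+|G^g_t(D_t-D^*_t)|+|G^g_t(D'_t-D^*_t)|,$$
so $\|\mathrm{Inc}^g_j(X_{1:k})\|_{r,k}\le e_j$. For $j=0$ this bound is immediate.

By Lemma 1(a), the $i$th average in $\mathrm{Gap}^g_j$ differs from its conditional mean by at most $K2^{i-j}e_i$ in this norm. These errors sum to a bound $e_j$. Finally, apply Lemma 2 with $d'=D^*$ and use (2). This gives $|v^{g,j}_k-U^g_{T-k}|\le e_j$, which proves (c). The same comparison at $k=0$ proves (d). ∎

## Appendix B. Proofs of Main Theorems

### Proof of Theorem 2

The argument resembles Bernstein's inverse theorems in approximation theory: short runs contribute smoothly to the mean, so they cannot produce a kink.

**The family.** For $j\ge6$ put
$$y_j=(2^jj^{-3/2})^{1/(\kappa+1)},\qquad\gamma_j=2^{-j}y_j,\qquad w_j=\frac{\gamma_j}{\sum_{i\ge6}\gamma_i},$$
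with $y_j=1$ when $\kappa=\infty$. Let
$$\Theta=\prod_{j\ge6}\{u:2^{-j}\le|u|\le\tfrac12\},$$
with the product topology.

States lie in $\mathbb R^2$, and $f$ is the second coordinate. The first $T-2$ states equal $(0,-1)$. Next, $X_{T-1}=(1/j,0)$ with probability $w_j$. Given this, $X_T=(0,\pm y_j)$ with probabilities $(1\pm\theta_j)/2$. On all other histories the simulator does not depend on $\theta$.

The moment bound holds because $\sum_jw_jy_j^\kappa\le K\sum_jj^{-3/2}$ for finite $\kappa$. The gaps before time $T-1$ are at least $1$. The gap at state $j$ has absolute value at least $\gamma_j$, and $\gamma_{j+1}/\gamma_j\le2^{-2/3}$. Hence
$$\mathbb P(|G_{T-1}|\le\varepsilon)\le\sum_{\gamma_j\le\varepsilon}w_j\le K\varepsilon.$$
The value is $U_T(\theta)=\sum_jw_jy_j(\theta_j)_+$.

Fix an estimator that is unbiased on $\Theta$. Let $Q$ be the law of its transcript, including its private randomness, when all $\theta_j=0$, restricted to halting runs. Let $n_j^\pm$ count the positive and negative rewards drawn from state $j$. Then
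$$\frac{d\mathbb P_\theta}{dQ}=\prod_jL_j(\theta_j),\qquad L_j(u)=(1+u)^{n_j^+}(1-u)^{n_j^-}.$$
On each transcript only finitely many factors differ from one.

**A finite difference.** Fix $j$, put $t=2^{-j}$, and define
$$\nabla F=\sum_{r=0}^5(-1)^r\binom5rF((2r-1)t).$$
Let $\mu_j$ be the probability measure proportional to
$$\sum_{r=0}^5\delta_{(2r-1)t}+\sum_{i=1}^{j-5}2^{i-j}(\delta_{2^{-i}}+\delta_{-2^{-i}}).$$
This sum has mass between $6$ and $7$, and is supported in the $j$th factor of $\Theta$. We claim that on every transcript
$$|\nabla L_j|\le K\min\{1,(C/4^j)^2\}\int L_j\,d\mu_j. \tag{3}$$

If $C>4^{j-5}$, this is the triangle inequality. If $C=0$, the left side vanishes. Otherwise let $i\ge1$ be least with $C\le4^i$, and put $\rho=2^{-i}$. Then $i\le j-5$ and $4^i\le4C$.

For complex $\zeta$ we have $|1\pm\zeta|\le\exp(\pm\operatorname{Re}\zeta+|\zeta|^2/2)$. Also $\log(1\pm\rho)\ge\pm\rho-\rho^2$. Since $(n_j^++n_j^-)\rho^2\le1$, these give
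$$\max_{|\zeta|\le\rho}|L_j(\zeta)|\le e^{3/2}\big(L_j(\rho)+L_j(-\rho)\big).$$
The six nodes lie in $[-\rho/2,\rho/2]$. Cauchy's estimate for the fifth derivative therefore yields
$$|\nabla L_j|\le K(t/\rho)^5\big(L_j(\rho)+L_j(-\rho)\big).$$
Since $(t/\rho)^5\le16\cdot2^{i-j}(C/4^j)^2$, this proves (3).

**Summing over scales.** The operator $\nabla$ annihilates linear functions, and $u_+$ differs from $u$ only at the node $-t$. Applied to $U_T$ in the coordinate $\theta_j$, it therefore gives $w_j\gamma_j$. By unbiasedness and (3), for any values of the other coordinates,
$$\gamma_j^2\le K\int\mathbb E_\theta\big[|Y|\min\{1,(C/4^j)^2\}\big]\,\mu_j(d\theta_j). \tag{4}$$

Let $F(\theta)=\mathbb E_\theta[|Y|C^\beta]$. By Fatou's lemma, $F$ is lower semicontinuous. Fix the coordinates below some index $j_0$ arbitrarily, and give the others the law $\mu=\bigotimes_{j\ge j_0}\mu_j$. Since $0<\beta\le1$,
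$$\sum_j4^{j\beta}\min\{1,(C/4^j)^2\}\le KC^\beta.$$
Multiply (4) by $4^{j\beta}$, integrate and sum to get
$$K\int F\,d\mu\ge\sum_{j\ge j_0}4^{j\beta}\gamma_j^2=\sum_{j\ge j_0}j^{-3/(\kappa+1)}=\infty.$$
So $F$ is unbounded on every nonempty open set. The sets $\{F>n\}$ are thus open and dense, and Baire's theorem finishes the proof. ∎

### Proof of Theorem 3

Put $\chi_j(x)=\cos(jx)-e^{-j^2/2}$ and $\eta_j=e^{-j^2}/4$. For $\xi\in\{0,1\}^{\mathbb N}$, let $\psi_\xi=\sum_{j\ge1}\xi_j\eta_j\chi_j$. This function is entire, satisfies $|\psi_\xi|\le1/2$ on $\mathbb R$, and has $\int\psi_\xi\varphi=0$. Give $G_1$ the density $(1+\psi_\xi)\varphi$.

Let $\xi^j$ be $\xi$ with its $j$th bit flipped. Two integrations by parts give
$$\int_0^\infty x\varphi(x)\cos(jx)\,dx=-\frac{\varphi(0)+o(1)}{j^2}.$$
Hence $|U_2(\xi)-U_2(\xi^j)|\ge c\eta_j/j^2$ for large $j$.

Consider a transcript of a blind estimator. Let $c_i$ be one plus the number of rewards drawn from its $i$th first-stage state, so that $\sum_ic_i=C$. Relative to the model with density $\varphi$, its likelihood is $L_\xi=\prod_i(1+\pi_i\psi_\xi)$. Here $\pi_i$ denotes integration against the posterior of the $i$th gap, which is normal with variance $1/c_i$. In particular, $|\pi_i\chi_j|\le2e^{-j^2/(2c_i)}$.

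Each factor of $L_\xi$ is at least $1/2$, and $e^{-1/(2x)}\le8x\min(1,x)$. Therefore
$$|\log L_\xi-\log L_{\xi^j}|\le K\eta_jj^{-2}\,C\min(1,C/j^2).$$
Put $F_j(\xi)=\mathbb E_\xi[|Y|C\min(1,C/j^2)]$. Unbiasedness and the inequality $|L-L'|\le(L+L')|\log(L/L')|$ give a constant $c_1>0$ with
$$F_j(\xi)+F_j(\xi^j)\ge c_1\qquad\text{for all }\xi\text{ and all large }j. \tag{5}$$

Now let the bits be independent and fair. Suppose $\mathbb E_\xi[|Y|C]<\infty$ on a set of positive measure. There $F_j\downarrow0$, so $E=\{F_{j_0}<c_1/2\}$ has positive measure for some $j_0$. Approximating $E$ by a set that depends on finitely many bits shows that, for all large $j$, it contains both $\xi$ and $\xi^j$ for some $\xi$. Since $F_j\le F_{j_0}$ for $j\ge j_0$, this contradicts (5). Thus $\mathbb E_\xi[|Y|C]=\infty$ for almost every $\xi$. ∎

### Proof of Theorem 4

It suffices to treat $2\le p<\kappa$ and $1\le q<q_0$. Constants may depend on $T,\kappa,p,q$ and $\mathbb ER^\kappa$. They depend on $c_0$ only through (10) below.

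Write $x\lesssim y$ for $x\le K\lambda^Ky$. This absorbs powers of $\ell$, while $\lambda^K=2^{o(\ell)}$. Call a quantity *negligible* if it is at most $Ke^{-\ell^2/K}$. It stays negligible when multiplied by $2^{K\ell}$.

At any fixed level the cost and $\mathbb E|Y_\ell|^p$ are bounded, by Lemma 3 and the bound $W\le2z^\kappa$. So we may assume that $\ell$ is large. The parameters satisfy
$$\sigma^{-\kappa}=h,\qquad z^{1-\kappa}=h^2,\qquad(\sigma/z)^\kappa=h/z,\qquad z^\kappa=4^{\ell q_0}. \tag{6}$$
Since $\kappa>2$, we also have $z=\sigma^{2\kappa/(\kappa-1)}\le\sigma^{\kappa+2}=\sigma2^\ell$ and $z_\ell/z_{\ell-1}\le2^{4/3}$. Hence
$$\sigma^2/z^2\ge4^{-\ell},\qquad h/z\ge4^{-\ell},\qquad z_{\ell-1}\ge z/3. \tag{7}$$

**Step 1: The weight.** Fix $k$ and let $W=W_\ell(X_{1:k})$. Given $\mathcal F_k$, the pilots are exchangeable and independent of $S$. Thus $\mathbb E[BS+B'\mid\mathcal F_k,S,\bar a]=\omega$. Since $BS+B'\le2$,
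$$\mathbb E[W\mid\mathcal F_k]=1,\qquad\mathbb E[W^p\mid\mathcal F_k]\le2^{p-1}\mathbb E[\omega^{1-p}\mid\mathcal F_k]. \tag{8}$$
Also $\omega\ge z^{-\kappa}$ always, because $R\ge1$.

**Step 2: Histories at which the rules agree.** Define the $\mathcal F_k$-measurable variables
$$G=G_k^{f_\ell},\quad G'=G_k^{f_{\ell-1}},\quad s=\|R\wedge z\|_{2,k},\quad b=z\,\mathbb P(R>z_{\ell-1}\mid\mathcal F_k).$$
Along any path, $|f_\ell-f_{\ell-1}|\le z\mathbf 1\{R>z_{\ell-1}\}$. Hence $|G-G'|\le2b$. Markov's inequality, (6) and (7) give
$$\mathbb Eb\le Kh^2,\qquad\mathbb P(b>h)\le Kh,\qquad\mathbb P(s>\sigma)\le Kh. \tag{9}$$
Similarly, $\mathbb E|G-G_k|\le2\mathbb E[R;R>z]\le Kh^2$. With Assumption 3, this yields
$$\mathbb P(|G|\le t)\le2c_0t+Kh^2/t\le Kt\qquad(t\ge h). \tag{10}$$

Consider the medians that form $D_k$, $D'_k$ and the screen at $X_{1:k}$. Each uses at least $m_{\ell-1}$ runs of some $\mathrm{Gap}^g_i$, with $i\le\ell$ and $R^g\le R\wedge z$. By Lemmas 3(c) and 1(b), on $\{s\le\sigma\}$ all of them satisfy
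$$|\text{median}-G^g_k|\le\lambda\sigma2^{-i}/16, \tag{11}$$
except with negligible conditional probability. Let
$$A_k=\{s\le\sigma,\ b\le h,\ |G|>\lambda h/2\}.$$
On $A_k$, (11) and $|G-G'|\le2h$ force $D_k=D'_k$. By (9) and (10), $\mathbb P(A_k^c)\lesssim h$.

**Step 3: The weight at the other histories.** We claim that on $A_k^c$,
$$\omega\ge c\,(h\vee b)/z \tag{12}$$
except with negligible conditional probability. There are three cases.

- *Case $b>h$.* Each pilot has $R^{(i)}>z_{\ell-1}$ with probability $b/z\ge4^{-\ell}$. By Lemma 1(c), at least a fraction $b/(2z)$ of them do, except with probability $e^{-m_\ell/8}$. Each such pilot has $a_i\ge3^{-\kappa}$, which gives (12).
- *Case $b\le h$ and $s>\sigma$.* The variables $a_i^{2/\kappa}$ have mean $s^2/z^2\ge4^{-\ell}$. By Lemma 1(c), their average is at least $\sigma^2/(2z^2)$, except with probability $e^{-m_\ell/8}$. Jensen's inequality and (6) then give $\bar a\ge2^{-\kappa/2}h/z$.
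- *Case $b\le h$, $s\le\sigma$ and $|G|\le\lambda h/2$.* Since $h\le\sigma2^{-i}$ for $i\le\ell$, (11) implies $S=1$. Hence $\omega\ge h/z$.

Combine (12) with (8), $\omega\ge z^{-\kappa}$ and $h\vee b\le z$. This gives
$$\mathbb E[W^p\mid\mathcal F_k]\le K\Big(\frac z{h\vee b}\Big)^{p-1}\quad\text{on }A_k^c. \tag{13}$$

**Step 4: Moments of the output.** Put $H=|(D_k-D'_k)\hat G_k|$. Let $\mu$ and $\mu'$ be the medians behind $D_k$ and $D'_k$. If the decisions differ, zero lies between $\mu$ and $\mu'$, so $|G'|\le|\mu-G'|+|\mu'-G'|$. Hence
$$H\le2b+|\mu-G|+|\mu'-G'|+|\hat G_k-G'|.$$
By Lemma 3(c),
$$\mathbb E[H^p\mid\mathcal F_k]\lesssim b^p+2^{-\ell p}\mathbb E[R^p\mid\mathcal F_k].$$

Given $\mathcal F_k$, the variables $W$, $(D_k,D'_k)$ and $\hat G_k$ are independent. Moreover $W\le2z^\kappa$ and $\|\hat G_k\|_{p,k}\lesssim z$. So $\mathbb E[(WH)^p;A_k]$ is negligible, by Step 2. On $A_k^c$, (13) gives
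$$\mathbb E[(WH)^p;A_k^c]\lesssim z^{p-1}\big(\mathbb Eb+h^{1-p}2^{-\ell p}\,\mathbb E[R^p;A_k^c]\big).$$

The first term of (1) has $p$th moment at most $z^p\mathbb P(R>z/3)\le Kz^{p-\kappa}$. Using (9), Hölder's inequality and $h^{1-p}2^{-\ell p}=h\sigma^{-p}$, we obtain
$$\mathbb E|Y_\ell|^p\lesssim z^{p-\kappa}+z^{p-1}h\sigma^{-p}\max_k\mathbb P(A_k^c)^{1-p/\kappa}. \tag{14}$$
Assumption 3 was not used in deriving (14).

Under Assumption 3, the maximum is $\lesssim h^{1-p/\kappa}=h\sigma^p$. Then (6) gives $\mathbb E|Y_\ell|^p\lesssim z^{p-\kappa}$. This decays geometrically in $\ell$, so
$$\mathbb E|Y|^p=\sum_\ell\big((\ell+1)(\ell+2)\big)^{p-1}\mathbb E|Y_\ell|^p<\infty.$$

Without Assumption 3, take $p=\kappa/2\ge2$ and bound the maximum by one. Since $z^{p-1}h\le1$, (14) is $\lesssim z^{-p}+\sigma^{-p}$. This also decays geometrically. When $|f|\le1$ we have $R=1$, so the constants depend only on $T$ and $\kappa$.

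**Step 5: Unbiasedness.** Let $u_\ell=v_0^{f_\ell,\ell}$. Then $\mathbb EY_0=u_0$.

For $\ell\ge1$, the weights in (1) may be dropped when taking expectations, by (8) and conditional independence given the path. By Lemmas 2 and 3(a), the sum in (1) then has mean $\mathbb Ef_{\ell-1}(X_\tau)-u_{\ell-1}$. Since $\mathbb Ef_\ell(X_\tau)=u_\ell$, we get $\mathbb EY_\ell=u_\ell-u_{\ell-1}$.

By Lemma 3(d),
$$|u_\ell-U_T|\le K(\ell+1)^K2^{-\ell}\|R\|_2+\mathbb E[R;R>z_\ell]\longrightarrow0.$$
Step 4 gives $\sum_\ell\mathbb E|Y_\ell|<\infty$ in both of its cases. Hence $\mathbb EY=\sum_\ell\mathbb EY_\ell=U_T$.

**Step 6: Moments of the cost.** Condition on the level $\ell$. The cost has three parts.

First, the main path and the first pilots cost at most $T^2$.

Second, a screen is run whenever $B=1$, which has probability $h/z$. By (9)–(11), a screen passes step $i$ with probability at most
$$\mathbb P(s>\sigma)+\mathbb P(|G|\le2\lambda\sigma2^{-i})+\text{a negligible term}\ \lesssim\ \sigma2^{-i}.$$
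In particular $\mathbb P(S=1)\lesssim h$. The probability of reaching step $i$ is likewise $\lesssim\sigma2^{-i}$, and steps $0,\dots,i$ cost $\lesssim4^i$. So the $q$th moment of this part is
$$\lesssim\frac hz\sum_{i\le\ell}4^{qi}\sigma2^{-i}\lesssim\frac{h^2}z4^{q\ell}=z^{-\kappa}4^{q\ell}.$$

Third, all remaining work costs $\lesssim4^\ell$. It is done only if $R>z_{\ell-1}$, or if $BS+B'>0$ for one of the weights. The probability of this is at most
$$\mathbb P(R>z/3)+\sum_k\Big(\mathbb Ea_1+\frac hz\mathbb P(S=1)\Big)\lesssim z^{-\kappa}.$$

By (6), $\mathbb E[C^q\mid\ell]\le K+K\lambda^K4^{\ell(q-q_0)}$. This is bounded in $\ell$ because $q<q_0$. ∎

### Proof of Theorem 5

By convexity, $\Delta_n\le0$ for $n\ge1$. If $M_{k+1}$ is integrable, the means of the $\Delta_n$ telescope, and $\sum_{n\ge1}\mathbb E|\Delta_n|\le\mathbb E\Delta_0-\mathbb EX_k<\infty$. By backward induction, every $M_k$ is integrable.

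When $X_k$ lies between $A$ and $B$, we have $|\Delta_n|=\frac12\min\{|A-X_k|,|B-X_k|\}$. Also, for any $p>1$,
$$\mathbb E|M_k|^p\ge\sum_{n\ge1}2^{n\alpha_k(p-1)}\mathbb E|\Delta_n|^p. \tag{15}$$

Let $k\le T-2$, $u=\mathbb EM_{k+1}$ and $m=2^{n-1}$. Suppose $|A-u|\ge4$ and $|B-u|\le1$, and that $X_k$ lies at distance between $2$ and $3$ from $u$ on the side of $A$. Then $|\Delta_n|\ge1/2$. By independence and the law of large numbers, $\mathbb E|\Delta_n|^p\ge c\,\mathbb P(|A-u|\ge4)$ for large $n$.

We now use the standard one-large-summand bound. Let $\xi_1,\dots,\xi_m$ be the centered terms of $A$. The events
$$\Big\{|\xi_i|>5m,\ \max_{j\ne i}|\xi_j|\le5m,\ \Big|\sum_{j\ne i}\xi_j\Big|\le m\Big\},\qquad i\le m,$$
are disjoint, and each implies $|A-u|\ge4$. By integrability, the last two conditions hold with probability tending to one. Hence $\mathbb P(|A-u|\ge4)\ge\frac m2\mathbb P(|\xi_1|>5m)$ for large $m$.

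Substituting into (15) shows that
$$\mathbb E|M_k|^p<\infty\quad\Longrightarrow\quad\mathbb E|M_{k+1}|^{1+\alpha_k(p-1)}<\infty.$$
By iteration, $M_{T-1}$ has a finite moment of order $p'=1+(p-1)\alpha_1\cdots\alpha_{T-2}$.

At stage $T-1$, the averages $A$ and $B$ are $\mathcal N(0,1/m)$. With probability at least $cm^{-1/2}$, we have $A\le-2m^{-1/2}$, $B\ge2m^{-1/2}$ and $|X_{T-1}|\le m^{-1/2}$. Thus $\mathbb E|\Delta_n|^{p'}\ge cm^{-(p'+1)/2}$. Now (15) forces $\alpha_{T-1}(p'-1)<(p'+1)/2$, which is the stated inequality.

Finally, $C\ge2^{N}$, where $N$ is the first level drawn at stage $k$. Since $\mathbb E2^{qN}<\infty$ only when $q<\alpha_k$, the claim about the cost follows. ∎
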